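# The Price of a Fixed Validation Proportion in Likelihood Based Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation that holds out a fixed proportion $p$ of the data tunes an estimator for the wrong sample size. The best general bound on the resulting loss, relative to the best candidate fitted to the whole sample, is the factor $1/(1-p)$. We ask how large this ratio can *remain* as the sample from one fixed density grows. We consider kernel estimators, histograms, and log-linear and logistic models under Kullback-Leibler loss, with no assumption on the shape of the bias. The geometric mean of the ratio over a logarithmic scale of sample sizes is, in the limit, almost surely at most an explicit constant $1+p^2/8+O(p^3)$. This constant is $2/(e\log 2)=1.0615$ for two folds and $1.0014$ for ten, and it is attained. We also find the sharp constant for cumulative loss, and a necessary and sufficient condition for a fixed $p$ to be asymptotically optimal. For forward selection, in contrast, an excess of first order in $p$ can persist.

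## 1 Introduction

Bandwidths, numbers of histogram cells and dimensions of regression models are routinely chosen by $V$-fold cross-validation with a small $V$. The chosen candidate is then refitted to all observations. This article determines the long-run cost of that practice.

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $P$ and density $f$ with respect to a measure $\mu$. Let $P_n$ be the empirical distribution of the first $n$ observations, and let $f_k(\cdot\mid P_n)$, $k=1,\ldots,K(n)$, be density estimators with Kullback-Leibler losses

$$D_n(k)=DKL\big(f,f_k(\cdot\mid P_n)\big)=\int\log\frac{f(x)}{f_k(x\mid P_n)}\,dP(x).$$

Write $\tilde k_n$ for a minimizer of $D_n$, and $\hat k_n$ for the likelihood cross-validation selector with validation proportion $p$. Our object is the inefficiency

$$I_n=D_n(\hat k_n)/D_n(\tilde k_n)\ \ge 1.$$

van der Laan, Dudoit & Keles (2003) proved that $\hat k_n$ matches a benchmark trained on $n(1-p)$ observations. Their comparison with $\tilde k_n$ requires $p\to0$. Yet in their bandwidth simulation the ratio of mean losses was near one for every $V$, even $V=2$. They singled out this finding and left the sensitivity to $p$ for future work.

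Later theory has mostly treated a fixed $p$ as a defect. Asymptotic optimality results take $p\to0$ (Shao (1997), Celisse (2014)) or use the bias correction of Burman (1989). For uncorrected $V$-fold cross-validation, Arlot & Lerasle (2016, Theorem 5) obtain the leading constant $V/(V-1)$ in least-squares density estimation. Arlot (2008, Theorem 1) shows, for one regression function, that the ratio stays bounded away from one.

An excess of order $V^{-2}$ is known in special cases. It appears in Arlot's example, and Zhu & Jiang (2027) obtain it for the lasso in a proportional Gaussian limit. When the bias is an exact power of the tuning parameter, it follows from a textbook sensitivity calculation (Scott (1992)). These arguments need a limiting risk curve with a smooth minimum. A general density has no such curve: its risk can have distant local minima, between which the benchmark jumps.

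We show that no such assumption is needed. The factor $V/(V-1)$ does occur along subsequences, but no density can sustain it. Theorem 1 bounds two long-run averages of the inefficiency by constants of the form $1+O(V^{-2})$. Theorem 2 gives an exact formula for one of them and decides when $I_n\to1$. Theorem 3 shows that all the constants are sharp. We know of no earlier result on the inefficiency averaged over sample sizes. Section 3 treats the density of the 2003 simulation, and forward selection.

## 2 Method and Results

### 2.1 Framework

The density $f$ and the sequence of candidates do not depend on $n$. The number $K(n)$ is nondecreasing and at most polynomial in $n$. We write $Qg=\int g\,dQ$, and $c,C$ denote positive constants that may change. Fix $p\in(0,1)$ and put $q=1-p$ and $\ell=\log(1/q)$.

A split $S_n$ specifies a training distribution $P^0_{n,S_n}=\sum_{i\le n}\omega_i\delta_{X_i}$ and a validation sample on which the weights $\omega_i$ vanish. The empirical distribution of the validation sample is $P^1_{n,S_n}$. The selector $\hat k_n$ minimizes

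$$\hat\theta(k)=-E_{S_n}P^1_{n,S_n}\log f_k(\cdot\mid P^0_{n,S_n}),\qquad k\le K(n).$$

Here $E_{S_n}$ averages over at most polynomially many splits. They are chosen independently of the data, and we treat them as fixed. We assume that validation samples have size at least $cn$ and that, uniformly over the splits,

$$\max_i\omega_i\le C\,\frac{\log n}{n},\qquad n\sum_i\omega_i^2\to\frac1q .$$

This covers $V$-fold cross-validation with $p=1/V$, a single split, and Monte Carlo cross-validation. It covers the out-of-bag bootstrap with $q=1/2$, because the resampling counts have second moment tending to 2. That link with half-sampling goes back to Efron (1983).

Given numbers $b_k\ge0$ and $0<v_1\le v_2\le\cdots\to\infty$, define

$$r_k(x)=b_k+\frac{v_k}{x},\qquad R_n(x)=\min_{k\le K(n)}r_k(x),\qquad x>0.$$

We call the candidates *regular* if, for some such numbers, almost surely

$$\max_{k\le K(n)}\left|\frac{D_n(k)}{r_k(n)}-1\right|\to0\qquad\text{and}\qquad\frac{r_{\hat k_n}(qn)}{R_n(qn)}\to1.\tag{1}$$

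The biases $b_k$ need not be monotone or convex in $k$, and need not follow any power law. In the following examples $\bar f_k=f_k(\cdot\mid P)$, $b_k=DKL(f,\bar f_k)$, $0<\epsilon<L<\infty$, and $d_k$ is a nondecreasing sequence tending to infinity. Put $\lambda_n=(\log n)^2/n$.

**Example 1 (Kernel estimators)** Let $f$ vanish outside a compact convex set $\mathcal S\subset\mathbb R^d$, with $\epsilon\le f\le L$ on $\mathcal S$. The kernel $\varphi$ is a bounded Lipschitz probability density with $\varphi(0)>0$. The bandwidths are $h_k=d_k^{-1/d}$, and $d_{K(n)}\lambda_n\to0$. Take $v_k=\frac12 d_k|\mathcal S|\int\varphi^2$.

**Example 2 (Histograms)** Let $\mu$ be a probability measure and $\epsilon\le f\le L$. The $k$th partition has $d_k$ cells, each of measure at least $c/d_k$, and $d_{K(n)}\lambda_n\to0$. Take $v_k=d_k/2$.

**Example 3 (Log-linear and logistic models)** Let $X=(Z,Y)$ and $\mu=P_Z\otimes\nu$ for a probability measure $\nu$, so that $f$ is a conditional density. Let $\mathcal G_k$ be a $d_k$-dimensional space of functions satisfying

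$$\int g(z,y)\,d\nu(y)=0,\qquad \|g\|_\infty^2\le Cd_k\int g^2d\mu.$$

The $k$th candidate is the maximum likelihood estimator in $\{e^g/\int e^gd\nu:g\in\mathcal G_k\}$. Assume that the projections $\bar f_k$ exist, that $\epsilon\le f,\bar f_k\le L$, and that $d_{K(n)}^2/n\to0$. Take $v_k=d_k/2$. Constant $Z$ gives log-linear density estimation, and binary $Y$ gives logistic regression.

**Proposition 1** *In Examples 1–3 the candidates are regular provided that*

$$R_n(n)/\lambda_n\to\infty.\tag{2}$$

*In Example 1, condition (2) always holds.*

Up to a logarithm, (2) is the condition that van der Laan et al. (2003) impose on the benchmark risk. The proposition is proved in Section 2.5.

### 2.2 Bounds for a fixed validation proportion

For $\alpha\in[0,1]$ let

$$\kappa_q(\alpha)=\{1-(1-q)\alpha\}\,q^{-\alpha}.$$

This function is strictly log-concave and equals 1 at both endpoints. Its maximum is at $\alpha^*=1/p-1/\ell\in(1/2,1)$. Define

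$$\Gamma_q=\kappa_q(\alpha^*)=\frac p\ell\,e^{\ell/p-1},\qquad \Gamma_q^*=\frac1{q(1+\ell)} .$$

The number $\Gamma_q$ is the ratio of Specht (1960) from the reverse arithmetic-geometric mean inequality, evaluated at $1/q$. Sums over $n$ below start at an index beyond which all losses are finite and positive.

**Theorem 1** *For regular candidates the following hold almost surely.*

*(a) For every $W>1$,*

$$\limsup_{M\to\infty}\frac1{\log W}\sum_{M<n\le WM}\frac{\log I_n}{n}\le\log\Gamma_q+\frac{\ell^2}{2\log W}.$$

*Consequently,*

$$\limsup_{N\to\infty}\ \exp\Big(\frac1{\log N}\sum_{n\le N}\frac{\log I_n}{n}\Big)\le\Gamma_q .$$

*(b) The cumulative losses satisfy*

$$\limsup_{N\to\infty}\frac{\sum_{n\le N}D_n(\hat k_n)}{\sum_{n\le N}D_n(\tilde k_n)}\le\Gamma^*_q .$$

*(c) $\limsup_n I_n\le1/q$.*

Part (c) is the familiar bound, included for comparison. As $p\to0$, we have $\Gamma_q=1+p^2/8+O(p^3)$ and $\Gamma_q^*=1+p^2/2+O(p^3)$.

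| $V$ | worst subsequence, $1/q$ | cumulative loss, $\Gamma_q^*$ | geometric mean, $\Gamma_q$ |
|---|---|---|---|
| 2 | 2 | 1.1812 | 1.0615 |
| 3 | 1.5 | 1.0673 | 1.0207 |
| 5 | 1.25 | 1.0220 | 1.0062 |
| 10 | 1.1111 | 1.0052 | 1.0014 |

Since $\log I_n\ge0$, part (a) also limits how often the ratio is large. With ten folds, the sample sizes at which $I_n>1.05$ have upper logarithmic density below $0.03$.

**Proof.** We work on the event (1), where the argument is deterministic. For real $x>0$, let $K(x)$, $\hat k_x$, $I_x$ and $R_x(\cdot)$ denote the objects with index $\lceil x\rceil$. Since $r_k(\lceil x\rceil)/r_k(x)\to1$ uniformly in $k$, as $x\to\infty$ we have

$$I_x=(1+o(1))\frac{r_{\hat k_x}(x)}{R_x(x)},\qquad r_{\hat k_x}(qx)=(1+o(1))R_x(qx).$$

The inequalities $r_k(x)\le r_k(qx)\le r_k(x)/q$ now give (c).

An approximate minimizer of the risk at $qx$ can be far from the exact one. We therefore compare it with the exact minimizer at a slightly different training fraction.

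**Lemma 1** *Fix $t\in(0,1)$, and let $j$ minimize $r_k(tx)$ over $k\le K(x)$. If $t<q$, then $r_{\hat k_x}(x)\le r_j(x)+o(R_x(x))$. If $t>q$, then $r_{\hat k_x}(x)\ge r_j(x)-o(R_x(x))$.*

**Proof of Lemma.** The function $\delta(y)=r_{\hat k_x}(y)-r_j(y)$ is affine in $1/y$. It satisfies $\delta(tx)\ge0$ and $\delta(qx)\le o(R_x(x))$. If $t<q$, there is $\pi\in(0,1)$, depending only on $t$ and $q$, with

$$\delta(qx)=\pi\delta(x)+(1-\pi)\delta(tx)\ge\pi\delta(x).$$

If $t>q$, then similarly $0\le\delta(tx)=\pi\delta(x)+(1-\pi)\delta(qx)$. □

The next lemma summarizes the growing list of candidates by one monotone function.

**Lemma 2** *Fix $t\in(0,1)$. Let $j(y)$ be the least minimizer of $r_k(y)$ over $k\le K(y/t)$, and set*

$$w(y)=v_{j(y)},\qquad G(x)=\int_x^\infty\frac{w(u)}{u^2}\,du,\qquad \mathcal E(x)=\int_{tx}^x\frac{w(u)-w(tx)}{u^2}\,du.$$

*Then $w$ is nondecreasing, $G(x)\le R_x(x)$, and $r_{j(tx)}(x)\le R_x(x)+\mathcal E(x)$.*

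**Proof of Lemma.** Let $y<y'$. If $j(y')>K(y/t)$, then $w(y')\ge w(y)$ because the $v_k$ are ordered. Otherwise both indices are available at both points. Adding the two optimality inequalities then gives $\{w(y')-w(y)\}(1/y-1/y')\ge0$. So $w$ is nondecreasing.

Put $F(y)=r_{j(y)}(y)$. For $y<y'$,

$$F(y')\le r_{j(y)}(y')=F(y)-w(y)(1/y-1/y').$$

Summing over increasingly fine partitions of $[x,N]$ gives $F(x)-F(N)\ge\int_x^Nw(u)u^{-2}du$. Hence $G(x)\le F(x)\le R_x(x)$.

For $u\in[tx,x]$, let $i(u)$ be the least minimizer of $r_k(u)$ over $k\le K(x)$. Either $j(u)=i(u)$ or $j(u)>K(x)$, so $v_{i(u)}\le w(u)$. Therefore

$$R_x(tx)-R_x(x)=\int_{tx}^x\frac{v_{i(u)}}{u^2}\,du\le\int_{tx}^x\frac{w(u)}{u^2}\,du.$$

The last claim follows from $r_{j(tx)}(x)=R_x(tx)-w(tx)\int_{tx}^xu^{-2}du$. □

Fix $t<q$. The two lemmas give

$$I_x\le e_t(x)+o(1),\qquad e_t(x)=1+\mathcal E(x)/G(x).$$

Let $a(y)=w(y)/\{yG(y)\}$. Monotonicity of $w$ gives $0<a\le1$, and $a=-d\log G/d\log y$ almost everywhere. Since $G(x)+\mathcal E(x)=G(tx)-(1-t)w(tx)/(tx)$,

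$$e_t(x)=\{1-(1-t)a(tx)\}\frac{G(tx)}{G(x)}=\{1-(1-t)a(tx)\}\exp\int_{tx}^xa(u)\frac{du}u .\tag{3}$$

The first factor is the gain from refitting. The second is the progress of the benchmark between the two sample sizes. The same function $a$ controls both, at different times, and averaging removes the time lag.

To make this precise, put $A(s)=a(te^s)$ and $h=\log(1/t)$. Then (3) reads

$$\log e_t(e^s)=\log\kappa_t(A(s))+\int_0^h\{A(s+u)-A(s)\}\,du.$$

For any $s_0<s_1$, since $0\le A\le1$,

$$\Big|\int_{s_0}^{s_1}\{A(s+u)-A(s)\}\,ds\Big|=\Big|\int_{s_1}^{s_1+u}A-\int_{s_0}^{s_0+u}A\Big|\le u.$$

Thus, for all $0<M<N$,

$$\Big|\int_M^N\{\log e_t(x)-\log\kappa_t(a(tx))\}\frac{dx}x\Big|\le\frac{h^2}2.\tag{4}$$

By (c), the sum in the first display of (a) differs from $\int_M^{WM}\log I_x\,dx/x$ by $O(1/M)$. Apply (4), use $\kappa_t\le\Gamma_t$, and let $t\uparrow q$. This proves the first display. For the second, cut $[1,N]$ into windows of ratio $W$, let $N\to\infty$, and then let $W\to\infty$.

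For (b), note that $w$ takes finitely many values on bounded intervals. So, almost everywhere, $w=w(0+)+\sum_zc_z1_{(z,\infty)}$ with jumps $c_z>0$, and

$$G_0(x):=G(x)-\frac{w(0+)}x=\sum_z\frac{c_z}{\max(x,z)},\qquad \mathcal E(x)=\sum_zc_z\Big(\frac1z-\frac1x\Big)1\{z<x<z/t\}.$$

Consider a jump at $z<N$, and let $y=\min(N/z,1/t)$. It contributes $c_z(y-1-\log y)$ to $\int_0^N\mathcal E$, and at least $c_z(1+\log y)$ to $\int_0^NG_0$. Jumps at $z\ge N$ contribute nothing to $\int_0^N\mathcal E$. The function $y/(1+\log y)$ increases on $[1,\infty)$, and $G_0$ is bounded. Hence

$$\int_1^N\mathcal E\le(\Gamma_t^*-1)\int_0^NG_0\le(\Gamma_t^*-1)\int_1^NR_x(x)\,dx+O(1).$$

The last integral diverges, because $R_x(x)\ge v_1/x$. Lemmas 1 and 2 and (1) now give (b) with $\Gamma_t^*$ in place of $\Gamma_q^*$. Let $t\uparrow q$. □

### 2.3 Asymptotic optimality

We obtain matching lower bounds when the list is long enough to contain the best candidate. Let $R(x)=\min_{k\ge1}r_k(x)$. From now on $j(x)$ is the least index attaining this minimum, $w(x)=v_{j(x)}$, and

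$$a(x)=\frac{w(x)}{xR(x)}$$

is the share of the benchmark risk that is due to variance. Recall that $R$ is regularly varying with index $-\alpha$ if $R(ux)/R(x)\to u^{-\alpha}$ for every $u>0$.

**Theorem 2** *Suppose that the candidates are regular and that $R_n(n)=R(n)$ for all large $n$. Then the following hold almost surely.*

*(a) As $N\to\infty$,*

$$\frac1{\log N}\sum_{n\le N}\frac{\log I_n}n=\frac1{\log N}\int_1^N\log\kappa_q(a(x))\frac{dx}x+o(1).$$

*(b) For every limit point $\alpha$ of $-\log R(x)/\log x$ as $x\to\infty$,*

$$\liminf_n I_n\le\kappa_q(\alpha)\le\limsup_n I_n.$$

*(c) If $R$ is regularly varying with index $-\alpha$, then $I_n\to\kappa_q(\alpha)$.*

*(d) $I_n\to1$ if and only if $R$ is regularly varying with index $0$ or $-1$.*

The condition in (d) does not involve $p$, so either every fixed $p$ is asymptotically optimal or none is. By (b), none is optimal if $R(n)=n^{-\alpha+o(1)}$ along some subsequence, with $0<\alpha<1$.

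**Proof.** As in Lemma 2, $j$ is nondecreasing. Hence $j(y)\le K(x)$ for all $y\le x$ once $x$ is large. Also $R'(y)=-w(y)/y^2$ almost everywhere. Thus (3) and (4) hold with $R$ in place of $G$, for

$$e_t(x)=r_{j(tx)}(x)/R(x)=1+\mathcal E(x)/R(x).$$

Lemma 1 gives

$$e_{t'}(x)-o(1)\le I_x\le e_t(x)+o(1),\qquad t<q<t'<1.\tag{5}$$

Part (a) follows from (4) and (5), because $\kappa_t\to\kappa_q$ uniformly as $t\to q$.

For (b), we have $\int_1^Na(x)\,dx/x=\log\{R(1)/R(N)\}$. Part (a) and Jensen's inequality give the first inequality.

The second inequality resembles the Pólya peak theorems (Drasin & Shea (1972)). We prove it with an integration device familiar from delay inequalities (Győri & Ladas (1991)). Suppose that it fails. By (5), there are $t>q$ and $c_0<\kappa_t(\alpha)$ such that $e_t(x)\le c_0$ for all large $x$. Put

$$h=\log(1/t),\qquad Y(s)=e^{\alpha s}R(e^s),\qquad\gamma=c_0t^\alpha,\qquad\delta=1-(1-t)\alpha-\gamma>0.$$

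By (3), for almost all large $s$,

$$(1-t)Y'(s)\le\gamma Y(s+h)-(\gamma+\delta)Y(s).$$

So $H(s)=(1-t)Y(s)-\gamma\int_s^{s+h}Y$ satisfies $H'\le-\delta Y$. Since $\log Y$ is 1-Lipschitz, $|H|\le CY$, and hence $H'\le-(\delta/C)|H|$.

If $H$ is negative at some large $s$, then $-H$ grows exponentially from there on, and so does $Y$. Otherwise $H$ is eventually nonnegative and decays exponentially. Then $Y$ decays exponentially too, because $\delta\int_s^{s+1}Y\le H(s)$. Both cases contradict the fact that $s^{-1}\log Y(s)\to0$ along a sequence.

For (c), observe that for every $u>0$

$$R(uy)\le r_{j(y)}(uy)=R(y)\{1-a(y)+a(y)/u\}.\tag{6}$$

Let $y\to\infty$, and then let $u\to1$ from each side. This gives $a(y)\to\alpha$. Now apply (3) and (5).

Sufficiency in (d) is a case of (c). Conversely, suppose that $I_n\to1$. Fix $t\in(q,1)$ and put $\rho=t^{-1/2}$. By (5), $\mathcal E(x)=o(R(x))$. Since

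$$\mathcal E(\rho^2y)\ge\{w(\rho y)-w(y)\}(\rho^{-1}-\rho^{-2})/y,$$

we get $w(\rho y)-w(y)=o(yR(y))$. Therefore (6) is an equality up to $o(R(y))$, uniformly for $1\le u\le\rho$, and

$$a(uy)=\frac{a(y)}{a(y)+u\{1-a(y)\}}+o(1).\tag{7}$$

In particular $a_i=a(\rho^i)$ satisfies $a_{i+1}=T(a_i)+o(1)$, where $T$ is continuous and increasing and $T(a)<a$ on $(0,1)$. Fix a small $\eta>0$. For large $i$, the sequence falls by a fixed amount at each step taken from $[\eta,1-\eta]$, and it cannot leave $[0,\eta]$. So either $a_i\to1$ or $a_i\to0$. By (7), $a(x)$ has the same limit. Finally, $R(ux)/R(x)=\exp(-\int_x^{ux}a(y)\,dy/y)$. □

### 2.4 Sharpness of the constants

Let $J_1=[0,1)$, and let $J_{2k}$ and $J_{2k+1}$ be the two halves of $J_k$. The intervals $J_k,\ldots,J_{2k-1}$ form a partition $\Pi_k$ with $k$ cells, each of length at least $1/(2k)$. Take the histograms on these partitions as candidates, with $K(n)=\lceil n^{3/4}\rceil$.

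**Theorem 3** *For every $p\in(0,1)$ there is a density $1/2\le f\le2$ on $[0,1)$ for which these candidates are regular and $I_n\to\Gamma_q$ almost surely. There is another such density for which Theorem 1(b) and (c) hold with equality almost surely.*

**Proof.** We first show that the biases can be prescribed. Let $b_k\downarrow0$ satisfy $k(b_k-b_{k+1})\le c_0k^{-\beta}$, where $\beta>0$ and $c_0$ is small enough given $\beta$. Put

$$\phi(u)=\tfrac12\{(1+u)\log(1+u)+(1-u)\log(1-u)\}\ge u^2/2.$$

Start from $g_1=1$. Obtain $g_{k+1}$ by multiplying $g_k$ by $1+u_k$ on $J_{2k}$ and by $1-u_k$ on $J_{2k+1}$, where $u_k\in[0,1)$ solves

$$\phi(u_k)\int_{J_k}g_k=b_k-b_{k+1}.$$

Since $|J_k|\ge1/k$, a solution exists as long as $g_k\ge1/2$, and it satisfies $u_k^2\le4c_0k^{-\beta}$. Each point lies in one $J_k$ per dyadic generation. So the $u_k$ that affect it sum to at most $2\sqrt{c_0}\sum_{i\ge0}2^{-i\beta/2}\le1/2$.

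By induction $1/2\le g_k\le2$, and $g_k$ converges uniformly to a density $f$ with $\bar f_k=g_k$. Moreover,

$$DKL(f,g_k)-DKL(f,g_{k+1})=DKL(g_{k+1},g_k)=b_k-b_{k+1},$$

so that $DKL(f,\bar f_k)=b_k$.

For the first claim take $b_k=ck^{-\beta}$, with $c$ small and $\beta=\alpha^*/(1-\alpha^*)$. Then $R(x)\sim Cx^{-\alpha^*}$ and $j(x)=O(x^{1-\alpha^*})$. Proposition 1 and Theorem 2(c) apply.

For the second claim let $N_i=2^{2^i}$ and $B_i=c/N_i$, with $c$ small. Set $b_k-b_{k+1}=B_i/N_i$ for $N_i\le k<2N_i$, and $b_k=b_{k+1}$ otherwise. The construction applies with $\beta=1$. We have $c'k^{-2}\le b_k\le C/k$, so $R(x)\ge c''x^{-2/3}$ and $j(x)=O(\sqrt x)$. Thus the hypotheses of Theorem 2 hold.

Let $z_i=N_i/B_i$. Since $b_k/B_i\ge(1-k/(2N_i))_+$, every $k$ satisfies $r_k(uz_i)\ge B_i\min(1,1/u)$. One of the indices $2N_{i-1}$ and $2N_i$ attains this bound asymptotically. Hence, locally uniformly in $u>0$,

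$$R(uz_i)/B_i\to\min(1,1/u).$$

Fix $1<u<1/q$ and choose $t\in(q,1/u)$. The limit above is constant near $tu$, so (6) gives $a(tuz_i)\to0$. By (3) and (5), $\liminf_iI_{uz_i}\ge u$. This proves equality in (c).

Next, bound $R$ by $r_{2N_{i-1}}$ on $[1,z_i]$, and use Fatou's lemma on $[z_i,z_i/q]$. This gives

$$\int_1^{z_i/q}R\le N_i\{1+\ell+o(1)\},\qquad\int_{z_i}^{z_i/q}(I_x-1)R(x)\,dx\ge N_i\{1/q-1-\ell-o(1)\}.$$

Together these prove equality in (b). □

### 2.5 Regularity of the examples

Expansions of this kind are classical; see Shibata (1981), Hall (1987) and Barron & Sheu (1991). We need them uniformly in $k$ and without smoothness of $f$.

**Proof of Proposition 1.** Let $Q$ be $P_n$ or a training distribution, and let $m=1/\sum_i\omega_i^2$ be its effective sample size. Each bound below fails with probability smaller than any prescribed power of $1/n$. By a union bound and the Borel-Cantelli lemma, the symbols $O$ and $o$ therefore hold almost surely, uniformly in $Q$ and $k\le K(n)$. Write $r_k=r_k(n)$. We have $\lambda_n=o(r_k)$, $d_k/n=O(r_k)$ and $d_k\lambda_n=o(1)$. The main step is to show that

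$$DKL\big(f,f_k(\cdot\mid Q)\big)=r_k(m)+o(r_k).\tag{8}$$

*Concentration.* Bernstein's inequality gives

$$(Q-P)g=O\big(\sqrt{\lambda_nPg^2}+\lambda_n\|g\|_\infty\big).\tag{9}$$

We also use Talagrand's inequality in the form of Massart (2000, Theorem 4). Let $\xi_i$ be independent centered vectors in a separable Hilbert space, with $\|\xi_i\|\le M$ and $\sum_iE\langle u,\xi_i\rangle^2\le\sigma^2\|u\|^2$ for all $u$. Then $T=\|\sum_i\xi_i\|$ satisfies, for $\eta,s>0$,

$$Pr\{|T-ET|>\eta ET+C_\eta(\sigma\sqrt s+Ms)\}\le2e^{-s}.$$

Suppose that a Hilbert-valued function $\psi$ satisfies

$$\|\psi\|^2\le Cd_k,\qquad P\langle u,\psi\rangle^2\le C\|u\|^2\ \text{ for all }u.\tag{10}$$

Take $\xi_i=\omega_i\{\psi(X_i)-P\psi\}$ and $s=C\log n$, so that $\sigma\sqrt s+Ms=O(\sqrt{\lambda_n})$. Integrating the tail bound gives $ET\le(ET^2)^{1/2}\le(1+\eta)ET+O(\sqrt{\lambda_n})$. Also $ET^2=\{P\|\psi\|^2+O(1)\}/m$. Since $\eta$ is arbitrary,

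$$\|(Q-P)\psi\|^2=\frac{P\|\psi\|^2}m+o(r_k),\qquad\|(Q-P)\psi\|^2=O\Big(\frac{d_k}n+\lambda_n\Big).\tag{11}$$

*Examples 1 and 2.* In Example 2 let $\mathcal S$ be the whole space. In both examples $f_k(x\mid Q)=QH_k(x,\cdot)$, where $0\le H_k\le Cd_k$ and $\int H_k(x,y)\,d\mu(x)=1$. Also $c\le\bar f_k\le L$ on $\mathcal S$. For kernels the lower bound holds because, by convexity, a small ball centered in $\mathcal S$ has at least a fixed fraction of its volume in $\mathcal S$.

Put $\Delta=f_k(\cdot\mid Q)/\bar f_k-1$. Apply (9) at one point of each cell, or on an $n^{-3}$-net of $\mathcal S$. The net suffices because the kernels $H_k(\cdot,y)$ are $O(n^2)$-Lipschitz. We obtain $\sup_{\mathcal S}|\Delta|=o(1)$, and hence

$$DKL\big(f,f_k(\cdot\mid Q)\big)=b_k-P\Delta+\{\tfrac12+o(1)\}P\Delta^2.$$

For any function $u$, Jensen's inequality gives

$$P\Big(\int u(x)H_k(x,\cdot)\,d\mu(x)\Big)^2\le\int u^2\bar f_k\,d\mu.\tag{12}$$

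Take $u=f/\bar f_k-1$, with $u=-1$ off $\mathcal S$. Then $P\Delta=(Q-P)g$ for the bounded function $g=\int u(x)H_k(x,\cdot)\,d\mu(x)$. By (12),

$$Pg^2\le C\int\big(f^{1/2}-\bar f_k^{1/2}\big)^2d\mu\le Cb_k.$$

So (9) yields $P\Delta=o(r_k)$.

Next, $P\Delta^2=\|(Q-P)\psi\|^2$ for $\psi(y)=H_k(\cdot,y)/\bar f_k\in L^2(P)$. This $\psi$ satisfies (10), the second part by (12). For histograms $P\|\psi\|^2=d_k$. For kernels,

$$\frac{P\|\psi\|^2}{d_k}=\int_{\mathcal S}\frac{f}{\bar f_k^2}\,\big\{h_k^{-d}\varphi^2(\cdot/h_k)*f\big\}\longrightarrow|\mathcal S|\int\varphi^2\qquad(k\to\infty),$$

because the integrand is bounded and converges in measure. Since $1/n=o(r_k)$, bounded values of $k$ cause no difficulty. Now (11) gives (8).

*Example 3.* For $g\in\mathcal G_k$ put $\dot g=g-\int g\bar f_k\,d\nu$, and give $\mathcal G_k$ the norm $\|g\|^2=\int\dot g^2\bar f_k\,d\mu$. This is at least $\epsilon\int g^2d\mu$, so $\|\dot g\|_\infty\le C\sqrt{d_k}\,\|g\|$. The model consists of the densities $\bar f_k\exp(\dot g-\Lambda_g)$, where, for $\|\dot g\|_\infty\le1$,

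$$\Lambda_g(z)=\log\int e^{\dot g}\bar f_k\,d\nu=\{\tfrac12+O(\|\dot g\|_\infty)\}\int\dot g^2\bar f_k\,d\nu.$$

Optimality of $\bar f_k$ gives $P\dot g=0$. Define $\psi(x)\in\mathcal G_k$ by $\langle g,\psi(x)\rangle=\dot g(x)$. Then $P\psi=0$, condition (10) holds, and $\int\|\psi\|^2\bar f_k\,d\mu=d_k$. By Pinsker's inequality, $P\|\psi\|^2=d_k+O(d_k\sqrt{b_k})$. Moreover,

$$d_k\sqrt{b_k}/n\le\sqrt{d_k/n}\,(b_k+d_k/n)=o(r_k).$$

By (11), $\xi=Q\psi$ therefore satisfies $\|\xi\|^2=d_k/m+o(r_k)$ and $d_k\|\xi\|^2=o(1)$.

The matrix $\Sigma(z)=\int\psi\psi^\top\bar f_k\,d\nu$ has mean equal to the identity. In the Hilbert-Schmidt norm, $\|\Sigma\|\le Cd_k$, and for every matrix $U$,

$$P\langle U,\Sigma\rangle^2\le Cd_k\int\|U\psi\|^2\bar f_k\,d\mu=Cd_k\|U\|^2.$$

Applying (11) to $\Sigma/\sqrt{d_k}$ shows that $Q\Sigma$ is within $o(1)$ of the identity. Hence, uniformly over $\|g\|\le2\|\xi\|$,

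$$Q(\dot g-\Lambda_g)=\tfrac12\|\xi\|^2-\tfrac12\|g-\xi\|^2+o(\|\xi\|^2).$$

The left side is concave in $g$, so its maximizer exists and is $\hat g=\xi+o(\|\xi\|)$. The loss of this maximizer is $b_k+P\Lambda_{\hat g}=b_k+\{\frac12+o(1)\}\|\xi\|^2$, which proves (8).

*Validation.* Taking $Q=P_n$ in (8) gives the first part of (1). In all three examples we have also shown that $f_k(\cdot\mid Q)/f$ eventually lies between two positive constants on $\{f>0\}$. The proof of Lemma 2 of van der Laan et al. (2003) shows that, for any density $g$,

$$P\log^2(f/g)\le4\,\|f/\min(f,g)\|_\infty\,DKL(f,g),$$

where the supremum is over $\{f>0\}$. Bernstein's inequality, applied conditionally on the training observations, now gives

$$P^1_{n,S_n}\log\frac f{f_k(\cdot\mid P^0_{n,S_n})}=(1+o(1))\,r_k(qn).$$

The average of the left side over the splits differs from $\hat\theta(k)$ by a term free of $k$. This gives the second part of (1).

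*Condition (2) in Example 1.* Let $\mathcal F$ denote the Fourier transform, and choose $u\ne0$ with $\mathcal Ff(u)\ne0$. By Pinsker's inequality,

$$\sqrt{2b_k}\ge|\mathcal Ff(u)|\,\{1-\operatorname{Re}\mathcal F\varphi(h_ku)\}\ge ch_k^2.$$

Hence $R_n(n)\ge cn^{-4/(4+d)}$. □

## 3 Bandwidth selection and forward selection

### 3.1 The truncated normal density

The simulation of van der Laan et al. (2003) uses a Gaussian kernel and the standard normal density truncated to $[-2,2]$. We let the bandwidth grid grow with $n$.

**Corollary 1** *For this density and kernel, with $h_k=2/k$ and $K(n)=\lceil n^{3/4}\rceil$,*

$$I_n\to\frac{1-p/2}{\sqrt{1-p}}\qquad\text{almost surely.}$$

**Proof of Corollary.** Let $\Phi$ be the standard normal distribution function, and put $\pi_h(x)=\Phi((2-x)/h)-\Phi((-2-x)/h)$. On $[-2,2]$, the difference $\bar f_k/f-\pi_{h_k}$ is uniformly $O(h_k)$, and it is $o(h_k)$ at every interior point. By dominated convergence,

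$$b_k=-\int f\log\pi_{h_k}+o(h_k)\sim2f(2)\,h_k\int_0^\infty\{-\log\Phi(u)\}\,du.$$

Since $v_k$ is proportional to $1/h_k$, we get $R(x)\sim Cx^{-1/2}$ and $j(x)=O(\sqrt x)$. Apply Theorem 2(c). □

The limit is $1.0607$ for two folds and $1.0014$ for ten. Because of the boundary bias, this density is almost the least favorable one in the sense of Theorem 1(a). The ratios reported in 2003 for $n=1600$ are larger, $1.167$ and $1.048$. They rest on twenty replicates and include selection noise, which a limit theorem does not describe.

### 3.2 Forward selection

Among the candidates suggested by van der Laan et al. (2003) is forward selection stopped after $k$ steps. This example shows that regularity cannot simply be dropped.

Let $X$ have independent coordinates $N(j^{-(1+\beta)/2},1)$, $j\ge1$, where $\beta>0$. Its law is dominated by the law with zero means. Given $m$ observations, forward selection among the first $m$ coordinates keeps the set $J$ of the $k$ sample means that are largest in absolute value. It estimates the other means by zero. Let $K(n)=\lfloor n/3\rfloor$ and $\alpha=\beta/(1+\beta)$.

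**Proposition 2** *For $V$-fold likelihood cross-validation with $V$ fixed, $I_n\to q^{-\alpha}$ in probability.*

Regular candidates with the same rate exponent would give $(1-p\alpha)q^{-\alpha}$. Here refitting gains nothing to first order.

**Proof.** Put $\tau^2=2\alpha\log m$ and $s=s_m=(m/\tau^2)^{1-\alpha}$. The standardized sample means are $Y_j=\zeta_j+Z_j$, where $\zeta_j=\tau(j/s)^{-(1+\beta)/2}$ and the $Z_j$ are independent standard normal. The normalized loss is

$$\Psi_m(k):=2s^\beta D_m(k)=\frac1{s\tau^2}\Big(\sum_{j\in J}Z_j^2+\sum_{j\notin J}\zeta_j^2\Big).$$

For fixed $u>0$ we have $\sum_{j>us}\zeta_j^2\sim s\tau^2u^{-\beta}/\beta$. For fixed $U$ and $\eta\in(0,1)$, normal tail bounds give:

1. Only $o_P(s)$ indices $j\le Us$ have $|Z_j|>\eta\tau$.
2. Only $o_P(s)$ indices $j\le m$ have $|Z_j|>(1+\eta)\tau$, and $\max_{j\le m}|Z_j|=O_P(\tau)$.
3. With probability tending to one, at least $s\log m$ indices $j\le m$ have $|Y_j|>(1-\eta)\tau$.

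Suppose first that $k$, possibly random, satisfies $k/s\to u\in(0,1)$ in probability. For $u'\in(0,1)$, facts 1 and 2 show that the set $\{j\le m:|Y_j|>\tau u'^{-(1+\beta)/2}\}$ differs from $\{j\le u's\}$ in $o_P(s)$ elements. Take $u'$ on either side of $u$. It follows that $J$ differs from $\{1,\ldots,k\}$ in $o_P(s)$ elements, and that $\max_{j\notin J}\zeta_j=O_P(\tau)$. Each exceptional index thus contributes $O_P(\tau^2)$, uniformly. Since also $\sum_{j\le k}Z_j^2=O_P(s)$,

$$\Psi_m(k)\to u^{-\beta}/\beta\quad\text{in probability.}\tag{13}$$

Next fix $\eta<1/8$, and define $u_\eta$ and $U$ by $u_\eta^{-(1+\beta)/2}=1-2\eta$ and $U^{-(1+\beta)/2}=\eta$. For $k\le s\log m$, fact 3 shows that all selected indices have $|Y_j|>(1-\eta)\tau$. By fact 1, only $o_P(s)$ of them lie in $(u_\eta s,Us]$. Those beyond $Us$ satisfy $Z_j^2-\zeta_j^2\ge\tau^2/2$. So, uniformly in these $k$,

$$\Psi_m(k)\ge u_\eta^{-\beta}/\beta+\tfrac12(k/s-u_\eta)_+-o_P(1).$$

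For larger $k$, the first $\lfloor s\log m\rfloor$ selected indices alone make $\Psi_m(k)$ diverge. For $k\le us$ with $u<1$, the omitted means give $\Psi_m(k)\ge u^{-\beta}/\beta-o(1)$. Let $\eta\to0$ and use (13). We conclude that $\min_k\Psi_m(k)\to1/\beta$, and that every asymptotic minimizer satisfies $k/s\to1$, in probability.

Given the training data, the mean of $\log(f/f_k)$ over $n_1$ validation observations is $N(D,2D/n_1)$, where $D$ is the loss of the training fit. Since $s^{-\beta}$ is of larger order than $(\log n)/n$, this mean is $(1+o_P(1))D$ uniformly in $k$. The preceding bounds apply in each of the $V$ folds, so $\hat k_n/s_{qn}\to1$ in probability. Finally, $s_{qn}/s_n\to q^{1-\alpha}$. Applying (13) with $m=n$ gives $I_n\to q^{-(1-\alpha)\beta}=q^{-\alpha}$. □

## 4 Discussion

For regular candidates, a fixed validation proportion is asymptotically optimal only at the two extreme rates identified in Theorem 2. Its long-run price is nevertheless of second order in $p$, whatever the shape of the bias. In geometric mean it is at most 6.15% for two folds and 0.14% for ten. These figures also limit what a bias correction, or a data-adaptive choice of $p$, can gain in the same long-run sense.

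van der Laan et al. (2003) attributed the insensitivity to $p$ to a cancellation produced by averaging over splits. Our bounds hold for a single split as well, so the limiting insensitivity has another source. By (3) and (4), the gain from refitting offsets the progress of the benchmark to first order, on average over sample sizes. Averaging over splits still matters in finite samples, where it reduces selection noise.

The results are asymptotic and concern a fixed density. Theorem 3 shows that they cannot be turned into a better guarantee at every large $n$. Theorems 1 and 2 use only (1), so they apply to any other loss for which (1) can be verified.
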